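# Does the Regret of Approximate Context-Aware Grounding Accumulate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate context-aware grounding (Dickens et al., 2021) speeds up online collective inference by never instantiating a potential that contains more than $\kappa$ new variables. The omissions are permanent, so they pile up over time. We ask whether the regret piles up with them. When variables arrive at random over $T$ updates, a $\Theta(T^{-\kappa})$ fraction of the model's weight can be skipped. We prove that in sufficiently dense models the regret is only an $O(T^{-\kappa-1})$ fraction, the order of what a *single* update skips, and that this rate is optimal. The bound needs no strong convexity. It holds for the unmodified method on squared hinge losses, and for all Lipschitz convex potentials after a simple weight correction. For pairwise squared hinge models we determine the worst case at every density. With $\rho$ potentials per variable, the regret per variable is $\Theta(\min\{\rho/T,\ T^{-1/2}+\rho/T^2\})$.

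## 1. Introduction

Relational data usually arrives in batches. A recommender receives a day of ratings, and the rules of its model tie each new rating to many others. Instantiating these dependencies, or *grounding*, can dominate the cost of an update.

Dickens et al. (2021) reduce this cost by grounding only the new potentials that contain at most $\kappa$ new variables. With $\kappa=1$ they observe a large speedup and, to their surprise, little loss in predictive quality. Their regret bound is $2L/\alpha$ times the norm of the gradient of the missing potentials, where $L$ and $\alpha$ are Lipschitz and strong convexity constants. The bound is evaluated after inference and diverges as $\alpha\to0$. It does not say how regret grows along a stream.

One would expect regret to grow with the skipped weight. Every update leaves a new hole in the model, and no hole is ever filled. The holes are also highly correlated, since a batch loses *all* of its internal dependencies on more than $\kappa$ variables. Results on independently sampled losses therefore do not apply.

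In this work we show that this expectation is wrong in dense models. A variable escapes the pressure of its neighbors only if it arrives in the batch that exerts most of that pressure. Because the pressure is a convex function on an interval, at most two batches can play this role at any given scale, however many batches there are.

Our contributions are: 1) we prove that the kept potentials control the skipped ones at all assignments simultaneously (Theorems 1 and 2), 2) we deduce the rate $T^{-\kappa-1}$ for convex potentials with corrected weights (Theorem 3), 3) we show that squared hinges need no correction (Theorem 4), 4) we prove that the rate is optimal (Theorem 6), 5) we determine the worst-case regret of pairwise squared hinge models up to absolute constants, finding three regimes (Theorems 5 and 7), and 6) we show that regret does accumulate for uncorrected linear hinges and for non-convex potentials (Section 6.3).

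## 2. Online Collective Inference

### 2.1. Ground Models

We work with the potentials that exact grounding would produce by the end of the stream.

**Definition 1** (Ground Model). *A ground model has $n$ variables with values in $[0,1]$ and finitely many potentials $e$. Each potential has a weight $w_e>0$, a loss $\psi_e$, and a nonempty scope of at most $r$ variables, also written $e$. The MAP objective is*
$$H(y)=R(y)+\sum_e w_e\psi_e(y),\qquad y\in\Omega,$$
*where $\Omega\subseteq[0,1]^n$ is nonempty, compact and convex, and $R$ is continuous and convex.*

The set $\Omega$ fixes the observed variables, and $R$ is a regularizer such as $\frac\alpha2\|y\|_2^2$. We allow $R=0$.

**Assumption 1.** *Each $\psi_e$ is finite and convex on $\mathbb R^e$. On $[0,1]^e$ its values lie in $[0,1]$ and its subgradients have entries in $[-2,2]$.*

**Definition 2** (Weight, Degree, Codegree).
$$W=\sum_e w_e,\qquad d_v=\sum_{e\ni v}w_e,\qquad d=\max_v d_v,\qquad \Delta=\max_{u\ne v}\sum_{e\ni u,v}w_e .$$

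For example, ground the unit-weight rule $\text{Knows}(A,B)\wedge\text{Knows}(B,C)\to\text{Knows}(A,C)$ on distinct triples of $N$ people. Then $n=\Theta(N^2)$, $W=\Theta(N^3)$, $d=\Theta(N)$ and $\Delta=\Theta(1)$.

### 2.2. Arrivals

Variable $v$ is added at time $c_v\in\{0,1,\dots,T\}$. Time $0$ is the initial model, which is grounded in full. The ground model is arbitrary and is fixed before the times are drawn.

**Assumption 2.** *The times $c_v$ are independent, and $P(c_v=t)\le q$ for all $v$ and all $t\ge1$, where $0<q\le1$.*

The times need not be identically distributed. An adversary may choose timestamps that are then independently jittered over $1/q$ updates. We say that arrivals are *uniform* if each $c_v$ is uniform on $\{1,\dots,T\}$, so that $q=1/T$.

Both assumptions are in force unless stated otherwise. We write $\lesssim$ for an inequality up to a factor depending only on $r$, and we put $\Lambda=\ln(3/q)$.

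## 3. Model Instantiation

**Definition 3** ($\kappa$-Grounding). *Let $1\le\kappa<r$. Potential $e$ becomes available at time $t_e=\max_{v\in e}c_v$, and its context variables are the $v\in e$ with $c_v=t_e$. It is skipped if $t_e\ge1$ and it has more than $\kappa$ context variables. Otherwise it is kept. We write $\xi_e$ for the indicator that $e$ is skipped.*

This is the approximation in Section 3.2 of Dickens et al. (2021). A union bound over the $(\kappa+1)$-subsets of $e$ gives, for every variable $v$,
$$E[\xi_e\mid c_v]\le\delta:=2^rq^\kappa. \tag{1}$$
For a family $D=(D_e)$ of nonnegative functions on the scopes, let
$$\mathrm{Skip}_D(y)=\sum_e\xi_ew_eD_e(y),\qquad \mathrm{Kept}_D(y)=\sum_e(1-\xi_e)w_eD_e(y).$$

### 3.1. Kept Potentials Control Skipped Potentials

The inferred state depends on the arrival times, so we need a bound that holds for all $y$ at once. For $r\ge3$, define the *sparsity term*
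$$\mathcal E=q^\kappa nd\left(\frac{\Delta}{q^\kappa d}\right)^{1/(r-1)}\Lambda .$$
Since $r$ is only an upper bound on scope size, this covers pairwise models too. We call a family of models *dense* if $nd=O(W)$ and $d/\Delta\ge q^{-(\kappa+r-1)}\Lambda^{r-1}$. In dense models $\mathcal E=O(q^{\kappa+1}W)$.

**Lemma 1.** *Let $f_1,\dots,f_T$ be nonnegative convex functions on $[0,1]$, and let $h>0$. At most two indices $t$ admit a point $x$ with $f_t(x)\ge h>\sum_{t'\ne t}f_{t'}(x)$.*

*Proof.* Distinct indices require distinct points. Given three such points, the function belonging to the middle one is at least $h$ there and less than $h$ at the other two. This contradicts convexity. □

**Theorem 1.** *Let $r\ge3$, and let each $D_e:[0,1]^e\to[0,1]$ be convex and 1-Lipschitz in each coordinate. Then*
$$E\max_{y\in[0,1]^n}\big[\mathrm{Skip}_D(y)-16r\,\mathrm{Kept}_D(y)\big]\lesssim q^{\kappa+1}W+\mathcal E .$$

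*Proof.* If $\Delta>q^\kappa d$, the left side is at most $\delta W\le\delta nd\lesssim\mathcal E$. So assume $\Delta\le q^\kappa d$.

Rounding each coordinate to a grid of $M=\lceil q^{-\kappa-1}\rceil+1$ points changes the bracket by $\lesssim q^{\kappa+1}W$. We may therefore take $y=y(c)$ to be a maximizer over the grid. Note that $\ln M\lesssim\Lambda$. Skipped potentials with at least $\kappa+2$ context variables have expected weight at most $2^rq^{\kappa+1}W$, and we discard them.

*Step 1: charging to variables.* Say that $e\ni v$ *blocks $v$ at time $t\ge1$* if the latest arrival time in $e\setminus\{v\}$ is $t$ and exactly $\kappa$ of these variables attain it. This property does not depend on $c_v$. Such a potential is skipped if and only if $c_v=t$. Put
$$f_{v,t}(x)=\sum_{e\text{ blocks }v\text{ at }t}w_eD_e(x,y_{e\setminus v}),\qquad a_v=f_{v,c_v}(y_v),\qquad b_v=\sum_{t\ne c_v}f_{v,t}(y_v),$$
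with $f_{v,0}=0$. Every remaining skipped potential is counted in some $a_v$, and $\sum_vb_v\le r\,\mathrm{Kept}_D(y)$. It suffices to bound the sum of $a_v$ over the variables with $a_v>16b_v$.

Let $X_v=\sum_{e\ni v}\xi_ew_e\ge a_v$. Given $c_v$, two terms of this sum are independent unless their scopes share another variable. By (1), the conditional mean is at most $\delta d_v$ and the conditional variance is at most $r\Delta\delta d_v$. Hence
$$E\big[X_v\mathbf 1\{X_v>2\delta d_v\}\big]\le2E(X_v-\delta d_v)_+\le2\sqrt{r\Delta\delta d}\lesssim\mathcal E/n .$$
We may thus ignore the variables with $a_v>2\delta d_v$.

For each $k\in2^{\mathbb Z}$ with $k<2\delta d$, let $V_k=\{v:2\delta d_v>k\}$. Let $N_k$ count the $v\in V_k$ with $k<a_v\le2k$ and $a_v>16b_v$. It remains to bound $\sum_k2k\,EN_k$. We claim that
$$EN_k\le8q|V_k|+2\theta n(1+\ln M),\qquad\text{where }\theta=(16r\Delta/k)^{1/(r-1)}. \tag{2}$$
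This is trivial if $\theta\ge1$, so let $\theta<1$.

*Step 2: guessing arrival times from a sample.* Independently of $c$, draw a set $S$ that contains each variable independently with probability $\theta$. Define $\hat f_{v,t}$ like $f_{v,t}$, but retain only the terms with $e\setminus\{v\}\subseteq S$ and multiply each by $\theta^{1-|e|}$. Let $L_v$ be the set of indices that Lemma 1 gives for $(\hat f_{v,t})_{t\ge1}$ and $h=k/2$. Then $|L_v|\le2$, and $L_v$ is determined by $S$, $c_S$ and $y_S$.

Fix $c$ and a variable $v$ counted by $N_k$. The estimate $\hat f_{v,c_v}(y_v)$ has mean $a_v$. Only terms sharing a variable other than $v$ are correlated, so its variance is at most $\theta^{1-r}r\Delta a_v=ka_v/16$. By Chebyshev's inequality, it falls below $k/2$ with probability at most $1/4$.

The sum $\sum_{t\ne c_v}\hat f_{v,t}(y_v)$ has mean $b_v<k/8$. By Markov's inequality, it reaches $k/2$ with probability at most $1/4$. So $c_v\in L_v$ with probability at least $1/2$.

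*Step 3: few guesses can be right.* Now condition on $S$ and $c_S$ only. Fix any one of the $M^{|S|}$ candidates for $y_S$, and let $Z$ count the $v\in V_k\setminus S$ whose time lies in the resulting list. Then $Z$ is a sum of independent indicators of mean at most $2q$, so $E\exp(Z)\le\exp(4q|V_k|)$. By Jensen's inequality, the maximum of $Z$ over all candidates has expectation at most $4q|V_k|+|S|\ln M$.

Together with Step 2, and allowing for the members of $S$, this gives $\frac12EN_k\le\theta n+4q|V_k|+\theta n\ln M$. This is (2).

Finally, multiply (2) by $2k$ and sum. The first terms total $\lesssim q\delta\sum_vd_v\lesssim q^{\kappa+1}W$. Since $r\ge3$, the second terms form a geometric series, with sum $\lesssim n\Lambda\Delta^{1/(r-1)}(\delta d)^{1-1/(r-1)}\lesssim\mathcal E$. □

### 3.2. Pairwise Models

For $r=2$ and $\kappa=1$, a potential is skipped exactly when its two variables arrive in the same update. Here we can find the right sparsity term. We first treat variables with finitely many labels.

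**Theorem 2.** *Let $r=2$ and $\kappa=1$. Let each variable take one of $M$ labels, and let each $\varphi_e$ be a $\{0,1\}$-valued function of the labels in $e$. Then*
$$E\max_y\big[\mathrm{Skip}_\varphi(y)-3\,\mathrm{Kept}_\varphi(y)\big]\lesssim M\big(q^2W+\sqrt q\,n\Delta\big).$$

*Proof.* Unary potentials are always kept and can be ignored. Let $\mu_v=qd_v/\Delta$, and let $X_v$ be the skipped weight at $v$. Given $c_v$, the ratio $X_v/\Delta$ is a sum of independent $[0,1]$-valued terms, one per neighbor, with total mean at most $\mu_v$. So $P(X_v\ge x\Delta)\le\exp(2\mu_v-x)$.

Delete every $v$ with $X_v>(4\mu_v+\Lambda)\Delta$. The expected skipped weight removed at $v$ is at most $\Delta(4\mu_v+\Lambda+1)\exp(-2\mu_v-\Lambda)\lesssim\sqrt q\,\Delta$. It suffices to treat the remaining variables.

*Step 1: peeling.* Fix $y$. For $v\in S$, let $a_S(v)$ be the sum of $w_e\varphi_e(y)$ over the skipped potentials joining $v$ to another member of $S$. Let $b_S(v)$ be the same sum over kept potentials. Call a set $S$ of remaining variables a *$j$-core* if
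$$a_S(v)>\max\{3b_S(v),\,j\Delta\}\quad\text{for all }v\in S .$$
Removing violators one at a time produces nested $j$-cores $S_j$ for $j=0,1,2,4,8,\dots$, which are eventually empty. The quantity $\mathrm{Skip}_\varphi-3\,\mathrm{Kept}_\varphi$ is the sum of $a_S(v)-3b_S(v)$, taken at the moments of removal. It is therefore at most
$$\sum_j(2j+1)\Delta\,\sigma_j, \tag{3}$$
where $\sigma_j$ is the largest size of a $j$-core under any labeling.

Let $V_j$ consist of all variables if $j\le2\Lambda^2$, and let $V_j=\{v:8\mu_v>j\}$ otherwise. Because of the initial deletion, every $j$-core lies in $V_j$.

*Step 2: arrival times in a core are predictable.* Order the variables by independent uniform positions in $[0,1]$, drawn independently of $c$. Consider the weight $\sum w_e\varphi_e(y)$ that joins $v\in S$ to preceding members of $S$. Call $v$ *predicted* if $c_v\ge1$ and strictly more than half of this weight goes to members with time $c_v$.

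Put $\epsilon_j=\min\{1/2,\,8/\sqrt j\}$, with $\epsilon_0=1/2$. We claim that, with probability at least $1/2$ over the order, at most $\epsilon_j|S|$ members of a given $j$-core $S$ are unpredicted. Write $a=a_S(v)$ and $b=b_S(v)$.

Since $a/2>b$, each $v$ is predicted under a given order or under its reverse. One of the two orders thus predicts at least half of $S$. This proves the claim when $\epsilon_j=1/2$.

Otherwise, condition on the position $u$ of $v$. Its preceding skipped weight minus its preceding kept weight has mean $u(a-b)\ge2ua/3$ and variance at most $u\Delta(a+b)\le4u\Delta a/3$. By Chebyshev's inequality, $v$ is unpredicted with probability at most
$$\int_0^1\min\{1,3/(uj)\}\,du\le4/\sqrt j .$$
Markov's inequality now gives the claim.

*Step 3: cores are small.* Fix the order, a set $S$, and labels on $S$. Given the times of the preceding members, at most one value of $c_v$ makes $v$ predicted. So $p$ specified members are all predicted with probability at most $q^p$. Take a union bound over $S$, its labels, and its predicted subset. By Step 2, for $s\ge1$,
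$$P(\sigma_j=s)\le2\binom{|V_j|}{s}(2M)^sq^{(1-\epsilon_j)s}\le(A_j/s)^s,\qquad A_j=12M|V_j|q^{1-\epsilon_j}.$$
Hence $E\sigma_j\le2A_j+\sum_{s>2A_j}A_j(A_j/s)^{s-1}\le4A_j$.

Substitute this into (3), and split the sum into three ranges.

- The terms with $j\le1024$ contribute $\lesssim M\sqrt q\,n\Delta$.
- For $1024<j\le2\Lambda^2$ we have $\epsilon_j\le1/4$. These terms contribute $\lesssim M\Lambda^2q^{3/4}n\Delta\lesssim M\sqrt q\,n\Delta$.
- For $j>2\Lambda^2$ we have $q^{-\epsilon_j}\le\exp(8)$. These terms contribute $\lesssim Mq\Delta\sum_v\mu_v\lesssim Mq^2W$. □

## 4. Regret of Online Inference

**Definition 4** (Regret). *Let $y^*$ minimize $H$ on $\Omega$. Let $\tilde y$ be any minimizer on $\Omega$ of*
$$\tilde H(y)=R(y)+\sum_e\omega_ew_e\psi_e(y),$$
*where $\omega_e=1-\xi_e$ for $\kappa$-grounding. Then $\mathrm{Regret}=H(\tilde y)-H(y^*)$.*

For $\kappa$-grounding we have $\tilde H(\tilde y)\le\tilde H(y^*)\le H(y^*)$. So the regret is at most the skipped weight:
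$$E\,\mathrm{Regret}\le E\sum_e\xi_ew_e\lesssim q^\kappa W. \tag{4}$$
This is the bound in which every update adds its share. We will improve it by a factor of $q$.

### 4.1. Decomposing the Regret

Since $y^*$ is optimal, there are subgradients $g_e\in\partial\psi_e(y^*)$ such that, with $s_e(y)=\langle g_e,y-y^*\rangle$,
$$B(y):=R(y)-R(y^*)+\sum_ew_es_e(y)\ge0\quad\text{on }\Omega .$$
From now on, $D_e(y)=\psi_e(y)-\psi_e(y^*)-s_e(y)\ge0$. None of these objects depends on the arrival times. We have
$$\mathrm{Regret}=B(\tilde y)+\mathrm{Kept}_D(\tilde y)+\mathrm{Skip}_D(\tilde y), \tag{5}$$
and the inequality $\tilde H(\tilde y)\le\tilde H(y^*)$ rearranges to
$$B(\tilde y)+\sum_e\omega_ew_eD_e(\tilde y)\le\sum_e(1-\omega_e)w_es_e(\tilde y). \tag{6}$$
Theorem 1 applies to the functions $D_e/(4r)$ and controls the last term of (5). To control the right side of (6), we split $\xi_e$ into a small part and a nearly uncorrelated part, using the projection of Hájek (1968):
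$$\lambda_e=E\xi_e+\sum_{v\in e}\big(E[\xi_e\mid c_v]-E\xi_e\big),\qquad\zeta_e=\xi_e-\lambda_e .$$

**Lemma 2.** *We have $|\lambda_e|\le r\delta$, and for all real numbers $z_e$,*
$$E\Big(\sum_ew_ez_e\zeta_e\Big)^2\le r^2\delta\Delta\sum_ew_ez_e^2 .$$

*Proof.* The first claim follows from (1). Independence gives $E[\zeta_e\mid c_v]=0$ for every $v$. Thus $\zeta_e$ is orthogonal to $\lambda_e$, and $E\zeta_e^2\le E\xi_e^2\le\delta$.

If two scopes share at most one variable, conditioning on its time shows that $E\zeta_e\zeta_{e'}=0$. For the other pairs, use $|E\zeta_e\zeta_{e'}|\le\delta$ and $|z_ez_{e'}|\le(z_e^2+z_{e'}^2)/2$. The potentials sharing at least two variables with $e$ have total weight at most $r^2\Delta$, which gives the bound. □

### 4.2. Regret Bounds

**Definition 5** (Corrected $\kappa$-Grounding). *Corrected $\kappa$-grounding instantiates the same potentials as $\kappa$-grounding, with $\omega_e=(1-\xi_e)(1+\lambda_e)$.*

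The correction uses only the arrival distributions and the times of the variables in $e$. If the distributions are known, it can be computed when $e$ is grounded and never changes afterwards.

**Theorem 3.** *Let $r\ge3$ and $r\delta\le1/2$. Corrected $\kappa$-grounding satisfies*
$$E\,\mathrm{Regret}\lesssim q^{\kappa+1}W+\mathcal E .$$

*Proof.* Here $1-\omega_e=\zeta_e+\xi_e\lambda_e$, and $\omega_e\ge1/2$ for kept potentials. Let $G_v=\sum_{e\ni v}w_eg_{e,v}\zeta_e$. Since $|s_e|\le2r$, inequality (6) gives
$$B(\tilde y)+\tfrac12\mathrm{Kept}_D(\tilde y)\le\sum_v|G_v|+2r^2\delta\sum_e\xi_ew_e .$$
The last term has expectation $\lesssim q^{2\kappa}W\le q^{\kappa+1}W$.

Lemma 2 gives $E|G_v|\lesssim\sqrt{\delta\Delta d}$. The bound $E|\zeta_e|\le(r+1)\delta$ gives $E|G_v|\lesssim\delta d$. The smaller of these two bounds is $\lesssim\mathcal E/n$. Now apply (5) and Theorem 1. □

## 5. Probabilistic Soft Logic

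The losses of probabilistic soft logic (PSL) are hinges $(\ell)_+=\max\{\ell,0\}$ of affine functions, or their squares (Bach et al., 2017). Dickens et al. (2021) apply their bounds to the squared case.

**Assumption 3.** *Every loss is $\psi_e=(\ell_e)_+^2$, where $\ell_e$ is affine, has variable coefficients in $[-1,1]$, and is at most $1$ on $[0,1]^e$.*

A logical clause on distinct variables has this form, and any squared arithmetic potential does after rescaling. Assumption 3 implies Assumption 1. We show that these losses need no correction.

**Lemma 3.** *Suppose Assumption 3 holds and $\kappa$-grounding is used. For $K\ge0$, let $Z_K=\max_y[\mathrm{Skip}_D(y)-K\,\mathrm{Kept}_D(y)]$. Then*
$$E\,\mathrm{Regret}\lesssim(1+K)^2\big(q^{2\kappa}W+q^\kappa n\Delta\big)+EZ_K .$$

*Proof.* We first check that $s_e^2\le4rD_e$ on the cube. Put $u=(\ell_e(y^*))_+\le1$ and $h=\ell_e(y)-\ell_e(y^*)$, so that $s_e=2uh$ and $|h|\le r$. The case $u=0$ is trivial, so let $u>0$. If $\ell_e(y)\ge0$, then $D_e=h^2$. Otherwise $D_e=2u|h|-u^2\ge u|h|$. The inequality holds in both cases.

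Let $\Pi$ be the orthogonal projection onto $\{(\sqrt{w_e}\langle g_e,x\rangle)_e:x\in\mathbb R^n\}$, a fixed space of dimension at most $n$. Let $Q=\|\Pi(\sqrt{w_e}\xi_e)_e\|_2^2$. By (6), Cauchy–Schwarz and (5),
$$B(\tilde y)+\mathrm{Kept}_D(\tilde y)\le\Big(Q\sum_ew_es_e(\tilde y)^2\Big)^{1/2}\le\sqrt{4rQ\,\mathrm{Regret}} .$$
So $\mathrm{Regret}\le(1+K)\sqrt{4rQ\,\mathrm{Regret}}+Z_K$, which implies
$$\mathrm{Regret}\le4r(1+K)^2Q+2Z_K .$$
Finally, write $\xi_e=\lambda_e+\zeta_e$ and apply Lemma 2 to each vector of an orthonormal basis of the range of $\Pi$. This gives $EQ\le2r^2\delta^2W+2r^2\delta n\Delta$. □

**Theorem 4.** *Let $r\ge3$. Under Assumption 3, uncorrected $\kappa$-grounding satisfies*
$$E\,\mathrm{Regret}\lesssim q^{\kappa+1}W+\mathcal E .$$
*In particular, dense models with uniform arrivals have expected regret $O(W/T^{\kappa+1})$.*

*Proof.* If $\Delta>q^\kappa d$, use (4). Otherwise $n\Delta\le\mathcal E$. Apply Lemma 3 with $K=16r$, and bound $EZ_K$ by Theorem 1. □

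Under uniform arrivals, a potential on more than $\kappa$ variables is skipped *in the last update* with probability $\Theta(T^{-\kappa-1})$. In dense models, the whole stream thus has the guarantee that counting skipped weight gives for one update.

**Theorem 5.** *Under Assumption 3, with $r=2$ and $\kappa=1$, uncorrected $\kappa$-grounding satisfies*
$$E\,\mathrm{Regret}\lesssim\min\big\{qW,\ q^2W+\sqrt q\,n\Delta\big\}.$$

*Proof.* The first bound is (4). For the second, view $D_e$ as a function of $\ell_e(y)\in\mathbb R$. It is nonnegative and has a 2-Lipschitz derivative, so $(D_e')^2\le4D_e$. Hence $\sqrt{D_e}$ is 1-Lipschitz in each coordinate of $y$. It vanishes at $y^*$, so it is at most $2$ on the cube.

For $\gamma\in\{1,\frac12,\frac14,\dots\}$, round each coordinate of $y$ to the nearest multiple of $\gamma/4$. This uses at most $5/\gamma$ labels and changes $\sqrt{D_e}$ by at most $\gamma/4$. Let $\varphi_e^\gamma$ indicate that $\sqrt{D_e}\ge3\gamma/4$ at the rounded point. Then
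$$\mathbf 1\{\sqrt{D_e(y)}\ge\gamma\}\le\varphi_e^\gamma\le\mathbf 1\{\sqrt{D_e(y)}\ge\gamma/2\},$$
and therefore
$$\tfrac14D_e(y)\le\sum_\gamma\gamma^2\varphi^\gamma_e\le\tfrac{16}3D_e(y).$$
It follows that
$$Z_{64}\le4\sum_\gamma\gamma^2\max\big[\mathrm{Skip}_{\varphi^\gamma}-3\,\mathrm{Kept}_{\varphi^\gamma}\big].$$
The series $\sum_\gamma\gamma^2(5/\gamma)$ converges, so Theorem 2 gives $EZ_{64}\lesssim q^2W+\sqrt q\,n\Delta$. Apply Lemma 3. □

## 6. Worst-Case Evaluation

We now test the bounds against explicit models, with uniform arrivals and $T\ge2$. We ask three questions. Q1) Is the rate $T^{-\kappa-1}$ optimal? Q2) Is the term $\sqrt q\,n\Delta$ real? Q3) Are the correction and the convexity of each potential needed?

The models for Q1 and Q2 use $R=\frac\alpha2\|y\|_2^2$ with $\alpha>0$, so their MAP states are unique. Scaling the whole objective gives any desired $\alpha$.

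### 6.1. Dense Models

**Theorem 6.** *For every $\kappa$ and $T$, there are models satisfying Assumption 3, with $nd=O(W)$ and arbitrarily large $d/\Delta$, on which $\kappa$-grounding has*
$$E\,\mathrm{Regret}\ge\frac{W}{3T^{\kappa+1}} .$$
*The same holds for corrected $\kappa$-grounding.*

*Proof.* Take $N\ge\kappa+1$ main variables, with a unit-weight clause $(1-\sum_{u\in e}y_u)_+^2$ on every $(\kappa+1)$-subset $e$. Add $m=T^{\kappa-1}$ disjoint groups $J$, each consisting of $\kappa$ variables observed to be $0$. Let $\epsilon=1/(4m)$, let $\eta>0$ be small, and let $\alpha=\eta\epsilon/4$. Give each main variable $u$ the following potentials:

- for each group $J$, the loss $(1-\epsilon y_u-\sum_{z\in J}y_z)_+^2$, with weight $\eta$;
- the loss $(1-\epsilon+\epsilon y_u)_+^2$, with weight $\eta(m-\frac12)$.

Each group arrives all at once with probability $1/m$. So with probability $(1-1/m)^{m-1}>0.36$, exactly one group does, say at time $t^*$. Condition on this event, and consider the derivative in $y_u$ of the terms of $\tilde H$ other than the clauses.

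If $c_u\ne t^*$, all $m$ group potentials of $u$ are kept. The derivative is at most $2\eta\epsilon(m\epsilon-\frac12)+\alpha<0$. If $c_u=t^*$, one group potential is skipped. The derivative is then at least $2\eta\epsilon(\frac12-m\epsilon)>0$.

These terms are therefore minimized by $y_u=\mathbf 1\{c_u\ne t^*\}$. That state also satisfies every kept clause, so it is $\tilde y$. Each clause has loss $1$ at $\tilde y$ with conditional probability $T^{-\kappa-1}$.

Setting all main variables to $1$ shows that $H(y^*)=O(\eta)$, and $W=\binom N{\kappa+1}+O(\eta)$. The regret bound follows for every $N$ once $\eta$ is small enough. As $N$ grows, $nd=O(W)$ and $d/\Delta\to\infty$.

The correction multiplies every kept non-unary potential of this model by $1+T^{-\kappa}$. If we multiply $\alpha$ and the unary weights by the same factor, corrected grounding yields the same $\tilde y$. □

### 6.2. Pairwise Models at Every Density

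Let $\mathrm{Reg}(\rho,T)$ be the supremum of $E\,\mathrm{Regret}/(n\Delta)$ for 1-grounding, over all pairwise models that satisfy Assumption 3 and $W\le\rho n\Delta$. For unit weights on a simple graph, this ratio is the regret per variable, and $\rho$ bounds the number of potentials per variable.

**Theorem 7.** *For all $\rho\ge1$ and $T\ge2$, with absolute constants,*
$$\mathrm{Reg}(\rho,T)=\Theta\Big(\min\Big\{\frac\rho T,\ \frac1{\sqrt T}+\frac\rho{T^2}\Big\}\Big).$$

| Density | Worst-case regret per variable | Behavior |
|---|---|---|
| $\rho\le T^{1/2}$ | $\rho/T$ | accumulates over all updates |
| $T^{1/2}\le\rho\le T^{3/2}$ | $T^{-1/2}$ | independent of the density |
| $\rho\ge T^{3/2}$ | $\rho/T^2$ | the skipped weight of one update |

*Proof.* Theorem 5 gives the upper bound. The model of Theorem 6, with $\kappa=1$ and $N=\lfloor\rho\rfloor+1$, gives $\Omega(\rho/T^2)$. It remains to prove a lower bound of $\Omega(s/T)$, where $s=\max\{2,\lfloor\min\{\rho,\sqrt T\}\rfloor\}$.

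Take $T$ blocks of $s$ main variables each. Put a unit-weight clause $(1-y_u-y_v)_+^2$ on every pair within a block. Add $T$ helper variables, which will locate skipped clauses and steer inference into violating them. We let $\epsilon\to0$ with $s$ and $T$ fixed, and we set $\alpha=\epsilon^4$.

*Locating.* Number the main variables $u_1,u_2,\dots$. Give each helper $h$ the loss $(1-y_h)_+^2$ with weight $\epsilon$. For each $i$, also give it the loss $(y_h-\epsilon^3y_{u_i})_+^2$ with weight $\epsilon2^{-i}$. All other terms involving $h$ will have weight $O(\epsilon^2)$. Minimizing $\tilde H$ in the coordinate $y_h$ gives
$$\tilde y_h=y_h^\circ+O(\epsilon),\qquad y_h^\circ=\Big(1+\sum_{i:\,c_{u_i}\ne c_h}2^{-i}\Big)^{-1}\in(\tfrac12,1].$$
The value $y_h^\circ$ determines which main variables arrive with $h$. By linear interpolation on its finitely many possible values, each block $I$ has a function
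$$F_I(x)=\sum_j\beta_j(x-\tau_j)_+,\qquad\tau_j\in[\tfrac12,1],\quad\beta_j\ne0,$$
such that $F_I(y_h^\circ)=1$ if at least two members of $I$ arrive with $h$, and $F_I(y_h^\circ)=0$ otherwise.

*Steering.* For each $u\in I$, each helper $h$, and each $j$, add the loss $(y_h-\tau_j-\epsilon\,\mathrm{sgn}(\beta_j)y_u)_+^2$ with weight $\epsilon^2|\beta_j|$. Also give each main variable the loss $(\frac12+\epsilon y_u)_+^2$ with weight $\epsilon^2$. For small $\epsilon$, the model satisfies Assumption 3 and has $\Delta=1$, $n=T(s+1)$ and $W\le\rho n$.

Fix the helpers at their values in $\tilde y$. The terms of $\tilde H$ other than the clauses are then separable in the main variables. Their derivative in $y_u$, for $u\in I$, is
$$2\epsilon^3\Big(\frac12-\sum_{h:\,c_h\ne c_u}F_I(y_h^\circ)+O(\epsilon)\Big).$$
Suppose exactly one pair in $I$ shares an arrival time, and some helper also arrives at that time. The derivative is then positive for this pair and negative for the rest of $I$. Setting the pair to $0$ and the rest to $1$ satisfies every kept clause, so $\tilde y$ does exactly this. The skipped clause has loss $1$.

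Exactly one pair shares a time with probability
$$\frac1T\binom s2\prod_{i=0}^{s-2}\Big(1-\frac iT\Big)\ge\frac1{2T}\binom s2 .$$
A helper joins the pair with probability at least $1/2$. Since $H(y^*)=O(\epsilon)$, summing over the blocks gives $E\,\mathrm{Regret}\ge\frac14\binom s2-O(\epsilon)$. Dividing by $n$ gives $\Omega(s/T)$. □

### 6.3. When Regret Does Accumulate

In the next two examples, $T$ is fixed and $n\to\infty$, so the models are dense. With probability tending to one, every batch has $(1+o(1))n/T$ members. We work on that event.

**Uncorrected linear hinges.** Let $k=\kappa+1$ and fix $\alpha$. Put the unit-weight loss $(1-\sum_{u\in e}y_u)_+$ on every $k$-subset $e$. Give each variable the loss $(y_u)_+$ with weight $(1-\frac12T^{-\kappa})\binom{n-1}\kappa$.

Each variable lies in only $(1-T^{-\kappa}+o(1))\binom{n-1}\kappa$ kept clauses. Its unary potential outweighs them, so $\tilde y=0$ and $H(\tilde y)=\binom nk$. The constant state $1/k$ has objective $(1-\frac12T^{-\kappa})\binom nk+O(n)$. The regret is therefore $\Omega(W/T^\kappa)$. On this model, the correction of Theorem 3 gains a factor of order $T$ without grounding any additional potential.

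**Non-convex potentials.** Let $\kappa=1$, let $T$ be even, and let $R=0$. Write $z_u=2y_u-1$. Give every pair the loss $z_uz_v+(z_u^2+z_v^2)/(4T)$, which can be shifted and scaled into $[0,1]$. Then
$$H=\tfrac12\Big(\sum_uz_u\Big)^2+\Big(\frac{n-1}{4T}-\frac12\Big)\|z\|_2^2 .$$
For large $n$ this is strongly convex with minimum $0$, although no single loss is convex.

The state $z_u=(-1)^{c_u}$ has $\tilde H\le-(1-o(1))n^2/(4T)$. By Cauchy–Schwarz within each batch, every state has $\tilde H\ge-(1+o(1))n\|z\|_2^2/(2T)$. Hence $\|\tilde z\|_2^2\ge(1-o(1))n/2$, and the regret is $\Omega(W/T)$. The correction only rescales $\tilde H$ here, so it does not help.

## 7. Related Work

The closest work is Dickens et al. (2021), which introduced $\kappa$-grounding and the notion of regret used here. We know of no earlier guarantee for the method beyond their gradient bound and the elementary bound (4). Their bound holds for every arrival order. Ours requires random arrivals, but it is available before inference and does not depend on the regularizer. Pujara et al. (2015) bound the error of a different approximation, in which the structure is fixed and only some variables are re-inferred.

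When constraints or losses are sampled uniformly at random, the error is governed by the dimension. Examples are the sampling lemma for linear programs and their generalizations (Clarkson, 1995; Gärtner & Welzl, 2001) and fast rates for exp-concave losses (Koren & Levy, 2015). The inequality $s_e^2\lesssim D_e$ in Lemma 3 is the usual mechanism behind such fast rates. Clémençon et al. (2016) study learning from sampled tuples. Theorem 6 shows that $\kappa$-grounding behaves differently, since its regret can remain a fixed fraction of $W$ at any density.

Theorem 1 enumerates the assignments of a small random sample. This device comes from subsampling theorems for constraint satisfaction (Goldreich et al., 1998; Barak et al., 2011), and our use of it also resembles the decoding argument of Katz and Trevisan (2000). The random order in Theorem 2 is borrowed from bounds for target set selection (Ackerman et al., 2010). Projecting onto single variables is a standard tool for U-statistics (Hoeffding, 1948; Hájek, 1968).

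## 8. Conclusions and Future Work

Under random arrivals, the regret of approximate context-aware grounding does not accumulate in dense models. Its optimal worst-case order is $W/T^{\kappa+1}$, a factor of $T$ below the skipped weight. Squared hinges attain this rate as they are, while linear hinges need a weight correction. For pairwise squared hinge models, the worst case changes behavior at densities $T^{1/2}$ and $T^{3/2}$.

Several questions remain. For $r\ge3$ we have not shown that the sparsity term $\mathcal E$ is optimal. The lower bounds in Theorems 6 and 7 use arithmetic potentials with widely varying weights, so unit-weight logical rules may admit better bounds. We have not treated deletions or correlated timestamps. Finally, our constants are not optimized, and the theorems give rates rather than numerical predictions for existing benchmarks.
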